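# The optimal uniqueness ball of the Gauss–Newton method for singular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniqueness statement of the Kantorovich theorem is dropped in its extensions to singular systems, whose solutions are not isolated. We ask for the largest ball around the initial point $x_0$ that meets only one connected component of the solution set. Assume that the derivative is surjective, or that it has constant rank and Häußler's constant $\kappa$ is zero. Assume also the affine invariant Lipschitz condition with modulus $L$ on $B(x_0,1/L)$, and that $h=\beta L<1/2$, where $\beta$ is the length of the first step. We prove that all solutions within distance
$$\frac{\sqrt{1+2h}+\sqrt{1-2h}}{2L}$$
of $x_0$ lie on the component containing the limit of the Gauss–Newton method. For systems with non-isolated solutions this radius is optimal for every $h$. We also obtain radii, not claimed to be optimal, for $0<\kappa<1$ and under the $\gamma$-condition.

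**Keywords:** Gauss–Newton method; Kantorovich theorem; Singular system; Uniqueness ball; Connected component.

## 1 Introduction

Let $\Omega\subseteq\mathbb R^m$ be open and let $F:\Omega\to\mathbb R^l$ be continuously differentiable. All norms are Euclidean or induced by Euclidean norms. The Gauss–Newton method for the equation $F(x)=0$ is
$$x_{n+1}=x_n-DF(x_n)^\dagger F(x_n),\qquad n=0,1,\dots, \tag{1.1}$$
where $\dagger$ denotes the Moore–Penrose inverse. Its fixed points form the set
$$\mathcal S:=\{x\in\Omega: DF(x)^\dagger F(x)=0\},$$
whose elements we call solutions. Write $\beta=\|DF(x_0)^\dagger F(x_0)\|$, let $L$ be a Lipschitz modulus of $DF(x_0)^\dagger DF$, and put $h=\beta L$.

When $DF(x_0)$ is invertible and $h<1/2$, the Kantorovich theorem [7] makes two assertions. The iteration converges to a zero within distance $(1-\sqrt{1-2h})/L$ of $x_0$. Moreover, no other zero lies at distance less than $(1+\sqrt{1-2h})/L$, provided that the Lipschitz condition holds that far. Both assertions were generalized by Wang [13, 14] to Lipschitz conditions with $L$ average.

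The first assertion has been carried over to singular systems. Shub and Smale [12] treated analytic systems with surjective derivatives. Häußler [5] treated constant rank systems satisfying
$$\|DF(x')^\dagger(I-DF(x)DF(x)^\dagger)F(x)\|\le\kappa\|x-x'\| \tag{1.2}$$
for all $x,x'$ and some $0\le\kappa<1$. Li, Hu and Wang [9] gave a unified convergence theory for this class, which was developed further in [1, 4].

The second assertion has no counterpart in [9], since $\mathcal S$ is in general a manifold of positive dimension. It still makes sense, however, to ask the following question.

*How large is the ball around $x_0$ in which every solution lies on the same connected component of $\mathcal S$ as the limit of (1.1)?*

The closest results known to us are of three kinds.

- Nashed and Chen [10] obtain uniqueness within an affine subspace through $x_0$ transversal to the solutions. This does not concern solutions outside that subspace.
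- Explicit implicit function theorems, such as [6], represent the solution set as a graph over a ball of parameters. In our setting, with $\kappa=0$, that approach gives the radius $\sqrt{(1-2h)(3+2h)}/(2L)$, which tends to $0$ as $h\to1/2$ (Remark 3.1).
- Bürgisser, Cucker and Lairez [2] show that the reach of an analytic zero set at a regular zero is at least $1/(14\gamma)$, and Zeng [16] proves convergence to a nearby non-isolated zero from sufficiently close starting points. These results use information at a solution.

Polyak's theorem [11], on the convexity of images of balls of radius less than $1/(2L)$, is a related geometric consequence of the same Lipschitz hypothesis.

In this paper we answer the question for $\kappa=0$, a case which includes all underdetermined systems with surjective derivatives. Suppose that the rank and Lipschitz hypotheses hold on $B(x_0,1/L)$ and that $h<1/2$. Then the radius is $\rho(h)/L$, where
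$$\rho(h):=\frac{\sqrt{1+2h}+\sqrt{1-2h}}{2}. \tag{1.3}$$
This quantity decreases from $1$ to $1/\sqrt2$ and does not depend on the number of equations. One quadratic equation in two unknowns shows that it cannot be increased. As a consequence, the Kantorovich existence ball is guaranteed to meet only one component precisely when $h<12/25$.

The part of $\mathcal S$ inside the ball of radius $\rho(h)/L$ need not itself be connected (Example 5.1), so the proof has to find connecting paths outside this ball. We reduce the problem to a scalar function on a plane and compare that function with a saddle-shaped quadratic. Such quadratics also occur as extremal functions in the $C^{1,1}$ extension theory of Wells [15] and Le Gruyer [8], although we use no result from that theory.

Section 2 collects preliminaries. The main theorem and its optimality are proved in Section 3. Section 4 treats $0<\kappa<1$ under the condition $h<(1-\kappa)^2/2$, and Section 5 contains applications.

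## 2 Preliminaries

Let $B(x,r)$ and $\overline B(x,r)$ denote open and closed balls, and let $\Pi_E$ be the orthogonal projection onto a subspace $E$. Put
$$A=DF(x_0),\qquad k=\operatorname{rank}A\ge1,\qquad T=\ker A,\qquad N=T^\perp,\qquad B=B(x_0,1/L).$$
Throughout the paper we assume that $B\subseteq\Omega$ and that the following conditions hold.

**(A1)** $\operatorname{rank}DF(x)\le k$ for each $x\in B$.

**(A2)** $\|A^\dagger(DF(x)-DF(x'))\|\le L\|x-x'\|$ for all $x,x'\in B$.

**(A3)** Inequality (1.2) holds for all $x,x'\in B$.

If $A$ is surjective, then (A2) makes $DF(x)$ surjective on $B$. In that case (A1) and (A3) hold automatically with $\kappa=0$, and $\mathcal S\cap B=F^{-1}(0)\cap B$.

Replacing $F$ by $x\mapsto LF(x_0+x/L)$ changes neither $h$ nor $\kappa$. Hence, **in this section, in Proposition 3.1 and in all proofs in Sections 3 and 4 except that of Theorem 3.2, we take $x_0=0$ and $L=1$.** Define
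$$G=A^\dagger F:B\to N,\qquad Z_y=\{x\in B:G(x)=y\}\quad\text{for each }y\in N .$$
Then $\|G(0)\|=h$, $DG(0)=\Pi_N$, and $DG$ is Lipschitz with modulus $1$. In particular,
$$\|DG(x)-\Pi_N\|\le\|x\|,\qquad \|G(x)-G(0)-\Pi_Nx\|\le\tfrac12\|x\|^2. \tag{2.1}$$
We also write $P(x)=DF(x)DF(x)^\dagger$ and
$$\Gamma(x)=A^\dagger P(x)F(x)=DG(x)DF(x)^\dagger F(x).$$

**Lemma 2.1.** *The following assertions hold.*

(i) *For $x\in B$, the map $DG(x)|_N$ is invertible, and its inverse has norm at most $1/(1-\|x\|)$. Moreover, $\ker DF(x)=\ker DG(x)$, and $DF(\cdot)^\dagger$ is continuous on $B$.*

(ii) *Each $Z_y$ is the graph of a $C^1$ map $U_y\to N$, where $U_y=\Pi_TZ_y$ is open in $T$.*

(iii) *Near each point of $B$, the maps $F$, $P$ and $\Gamma$ are continuous functions of $G$. In particular, they are constant on each component of each $Z_y$.*

(iv) *For $x\in B$, we have $\Gamma(x)=0$ if and only if $x\in\mathcal S$. Moreover,*
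$$\|\Gamma(x)-G(x)\|\le\kappa\|x\|. \tag{2.2}$$
*If $\kappa=0$, then $\mathcal S\cap B=Z_0$ and $DF(x)^\dagger F(x)=DG(x)^\dagger G(x)$ on $B$.*

*Proof.* (i) The first statement follows from (2.1). Thus $DG(x)$ has rank $k$. Since $\ker DF(x)\subseteq\ker DG(x)$, condition (A1) forces equality. Hence $DF$ has constant rank on $B$, and $DF(\cdot)^\dagger$ is continuous there.

(ii) If $x\ne x'$ lie in $B$ and $x-x'\in N$, then integration along the segment and (2.1) give $\langle G(x)-G(x'),x-x'\rangle>0$. So the map $\Psi(x)=(G(x),\Pi_Tx)$ is injective on $B$. By (i), it is a $C^1$ diffeomorphism onto an open subset of $N\times T$. This proves (ii).

(iii) By (i), the partial derivative of $F\circ\Psi^{-1}$ with respect to the variable in $T$ vanishes. Therefore, locally, $F=\widetilde F\circ G$ with $\widetilde F$ of class $C^1$, and $\operatorname{im}DF(x)=\operatorname{im}D\widetilde F(G(x))$. The assertion follows.

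(iv) The vector $DF(x)^\dagger F(x)$ lies in $(\ker DG(x))^\perp$, on which $DG(x)$ is injective. This gives the first statement, and also $DF(x)^\dagger F(x)=DG(x)^\dagger\Gamma(x)$. Inequality (2.2) is (1.2) with $x'=0$. If $\kappa=0$, it says that $\Gamma=G$. $\square$

We use the Brouwer degree and its standard properties [3]. In particular, let $K$ be a closed ball in a translate of $N$, let $c$ be a relative interior point of $K$, and let $g:K\to N$ be continuous. Then
$$\langle g(w),w-c\rangle>0\ \text{ on the relative boundary of }K\quad\Longrightarrow\quad g\text{ has a zero in }K. \tag{2.3}$$
The next lemma is the classical statement for the square system $G|_N$.

**Lemma 2.2.** *Let $y\in N$ and $h_y:=\|G(0)-y\|<1/2$. Then $Z_y\cap N$ consists of exactly one point $\bar x(y)$, and $\|\bar x(y)\|\le1-\sqrt{1-2h_y}$.*

*Proof.* Let $w\in N$ with $\|w\|=t\in(1-\sqrt{1-2h_y},1)$. By (2.1),
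$$\langle G(w)-y,w\rangle\ge t\,(t-h_y-t^2/2)>0 .$$
Existence and the bound follow from (2.3), and uniqueness follows from Lemma 2.1(ii). $\square$

Finally, note that
$$\rho(h)^2=\frac{1+\sqrt{1-4h^2}}2. \tag{2.4}$$
Define $\sigma(s)=1/2$ for $0\le s\le1/\sqrt2$, and $\sigma(s)=s\sqrt{1-s^2}$ for $1/\sqrt2\le s\le1$. By (2.4), for $h\ge0$ and $0\le s<1$,
$$h<\sigma(s)\quad\Longleftrightarrow\quad h<\tfrac12\ \text{ and }\ s<\rho(h). \tag{2.5}$$

## 3 The optimal uniqueness ball for $\kappa=0$

The key step is the following lemma on one function of two variables.

**Lemma 3.1.** *Let $\Delta$ be the closed unit disc of a Euclidean plane. Let $f$ be a real $C^1$ function near $\Delta$ whose gradient is Lipschitz on $\Delta$ with modulus less than $1$. Suppose that $e=\nabla f(0)$ is a unit vector and that $|f(0)|\le h<1/2$. Let $z\notin\mathbb Re$ satisfy*
$$f(z)=0,\qquad\|z\|<\rho(h).$$
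*Then $f(w)>0$ for every unit vector $w$ of the form $w=tz+\mu e$ with $0\le t\le1$ and $\mu>0$.*

*Proof.* It suffices to construct a path in $\Delta$ from $z$ to the line $\mathbb Re$ on which $f>0$ except at $z$. Indeed, such a path meets the chord of $\Delta$ through $tz$ parallel to $e$. Since $\langle\nabla f,e\rangle>0$ on $\Delta$, the function $f$ increases strictly along this chord towards its endpoint $w$. As $w\ne z$, it follows that $f(w)>0$.

*Step 1: a quadratic minorant.* Put $q(x)=f(x)-f(0)-\langle e,x\rangle$. Then $|q(x)|<\|x\|^2/2$ for $x\in\Delta\setminus\{0\}$. Hence there is $\zeta\in(0,\pi/2)$ with $q(z)=\frac12\|z\|^2\cos2\zeta$.

There are two orthonormal coordinate systems $(\xi_1,\xi_2)$ in which $z=(z_1,z_2)=\|z\|(\cos\zeta,\sin\zeta)$. They are mirror images in the line $\mathbb Rz$. Writing $e=(a,b)$, we choose the one in which
$$z_1b-z_2a>0. \tag{3.1}$$
Define
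$$p(x)=f(0)+\langle e,x\rangle+\tfrac12(\xi_1^2-\xi_2^2)=\tfrac12(\xi_1+a)^2-\tfrac12(\xi_2-b)^2+c,$$
where $c=f(0)+\frac12(b^2-a^2)$. By the choice of $\zeta$, we have $p(z)=f(z)=0$. We claim that
$$f\ge p\quad\text{on}\quad D:=\{x\in\Delta:\ 0\le\xi_1\le z_1,\ \xi_2\ge z_2\}. \tag{3.2}$$

The difference $\phi=f-p=q-\frac12(\xi_1^2-\xi_2^2)$ is concave in $\xi_1$ and convex in $\xi_2$. It satisfies
$$\phi(0,\xi_2)\ge0,\qquad\phi(\xi_1,0)\le0,\qquad\phi(z)=0.$$
Let $(\xi_1,\xi_2)\in D$. Concavity on the segment from $(0,z_2)$ to $z$ gives $\phi(\xi_1,z_2)\ge0$. Since $\phi(\xi_1,0)\le0$ and $0<z_2\le\xi_2$, convexity on the segment from $(\xi_1,0)$ to $(\xi_1,\xi_2)$ then gives $\phi(\xi_1,\xi_2)\ge0$. This proves (3.2).

We also record that
$$x=(0,\xi_2)\in\Delta\ \text{ and }\ p(x)>0\quad\Longrightarrow\quad f>0\ \text{ on the segment }[x,e]. \tag{3.3}$$
Indeed, the concave function $f(0)+\langle e,x\rangle-\frac12\|x\|^2$ is a minorant of $f$ on $\Delta$. It agrees with $p$ where $\xi_1=0$, and its value at $e$ is $f(0)+\frac12>0$.

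*Step 2: construction of the path.* We distinguish four cases.

*Case 1: $a\le-z_1$.* The function $p$ increases strictly along the segment from $z$ to $(0,z_2)$, which lies in $D$. We follow this segment and then use (3.3).

In the remaining cases $a>-z_1$, and we claim that $b>z_2$. By (3.1), $z_1b>z_2a>-z_1z_2$, so $b>-z_2$. If $b\le z_2$, then $a^2\ge1-z_2^2>z_1^2$, and hence $a>z_1$. This gives $z_2a>z_1z_2\ge z_1b$, contrary to (3.1).

*Case 2: $a\ge z_1$.* The segment from $z$ to $(z_1,b)$ lies in $D$, and $p$ increases strictly along it. It meets $\mathbb Re$, because $\xi_1b-\xi_2a$ is positive at $z$ and equals $(z_1-a)b\le0$ at the other end.

*Case 3: $0\le a<z_1$.* The segment $[z,e]$ lies in $D$, and $p(e)=f(0)+\frac12+a^2>0$. The equation $p(z)=0$ reads $(b-z_2)^2=(z_1+a)^2+2c$. Hence
$$\delta:=\langle\nabla p(z),e-z\rangle=a^2-z_1^2+(b-z_2)^2=2az_1+1+2f(0)>0 .$$
Therefore $p(z+s(e-z))=s\,[(1-s)\delta+s\,p(e)]>0$ for $0<s\le1$.

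*Case 4: $-z_1<a<0$.* We first show that $c>0$. Suppose that $c\le0$, and put
$$u=z_1+a>0,\qquad v=b-z_2>0,\qquad d=a+b<1.$$
From $p(z)=0$ we get $u^2-v^2=-2c\ge0$, so $u\ge v$. Thus
$$\|z\|^2=(u-a)^2+(b-v)^2\ge(v-a)^2+(b-v)^2=1-2vd+2v^2 .$$
Since $\|z\|<1$, we must have $d>0$. Minimizing over $v$ gives $\|z\|^2\ge1-d^2/2$.

On the other hand, $b-a=\sqrt{2-d^2}$, so $c\le0$ implies
$$d\sqrt{2-d^2}=b^2-a^2\le-2f(0)\le2h .$$
Hence $(1-d^2)^2\ge1-4h^2$, that is, $d^2\le1-\sqrt{1-4h^2}$. By (2.4), this gives $\|z\|\ge\rho(h)$, a contradiction. So $c>0$.

The saddle point $z^\circ=(-a,b)$ of $p$ lies in $D$, and
$$p(z^\circ+s(z-z^\circ))=c(1-s^2)>0\quad\text{for }0\le s<1 .$$
On the segment from $z^\circ$ to $(0,b)$, which also lies in $D$, we have $p\ge c$. We follow these two segments and then use (3.3).

In every case, (3.2) and (3.3) show that $f>0$ on the path except at $z$. $\square$

We now pass from one equation to a system, by applying Lemma 3.1 to every linear combination of the equations.

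**Proposition 3.1.** *Let $y\in N$ and $h_y=\|G(0)-y\|<1/2$. If $z\in Z_y$ and $\|z\|<\rho(h_y)$, then the segment $[0,\Pi_Tz]$ is contained in $U_y$. In particular, $z$ is joined to $\bar x(y)$ by a $C^1$ path in $Z_y$.*

*Proof.* We may assume that $z\notin N$. Choose $R<1$ so close to $1$ that $h':=h_y/R<1/2$ and that $z':=z/R$ satisfies $\|z'\|<\rho(h')$. Define
$$g(x)=\frac{G(Rx)-y}{R}\quad\text{for }\|x\|<1/R .$$
Then $\|g(0)\|=h'$, $Dg(0)=\Pi_N$ and $g(z')=0$, and $Dg$ is Lipschitz with modulus $R$.

Fix $t\in[0,1]$ and let $K=\overline B(0,1)\cap(tz'+N)$. A point $w$ of the relative boundary of $K$ is a unit vector of the form $w=tz'+\mu e$, where $\mu>0$ and $e$ is a unit vector of $N$. Let $f$ be the restriction of $\langle e,g(\cdot)\rangle$ to the plane spanned by $e$ and $z'$. Then
$$\nabla f(0)=e,\qquad|f(0)|\le h',\qquad f(z')=0,$$
and $\nabla f$ is Lipschitz with modulus $R<1$. Lemma 3.1 gives
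$$\langle g(w),w-tz'\rangle=\mu f(w)>0 .$$
By (2.3), $g$ has a zero $x\in K$. Then $Rx\in Z_y$ and $\Pi_T(Rx)=t\,\Pi_Tz$. Hence $[0,\Pi_Tz]\subseteq U_y$, and Lemma 2.1(ii) lifts this segment to the required path. $\square$

Write $t^*=1-\sqrt{1-2h}$.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold with $\kappa=0$ and that $h=\beta L<1/2$. Then there is a connected component $C$ of $\mathcal S\cap B(x_0,1/L)$ with the following properties.*

(i) *$C$ is a $C^1$ manifold of dimension $m-k$, and $F$ is constant on $C$.*

(ii) *$\mathcal S\cap B(x_0,\rho(h)/L)\subseteq C$. More precisely, this set lies in a part of $C$ of the form $\{x_0+\eta+\varphi(\eta):\eta\in W\}$, where $W\subseteq T$ is open and star-shaped about $0$, and $\varphi:W\to N$ is of class $C^1$.*

(iii) *The sequence (1.1) converges to a point of $C\cap\overline B(x_0,t^*/L)$.*

*Proof.* By Lemma 2.1(iv), $\mathcal S\cap B=Z_0$. Let $C$ be the component of $Z_0$ containing $\bar x(0)$. Assertion (i) follows from Lemma 2.1(ii) and (iii). Assertion (ii) follows from Proposition 3.1 with $y=0$ and
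$$W=\{\eta\in T:[0,\eta]\subseteq U_0\}.$$

Assertion (iii) needs a separate argument, because $t^*$ may exceed $\rho(h)$. For $\theta\in[0,1]$ and $x\in B$, put
$$M_\theta(x)=(1-\theta)\,DG(x)^\dagger+\theta\,(DG(x)|_N)^{-1}.$$
This is a right inverse of $DG(x):\mathbb R^m\to N$. Its norm is at most $1/(1-\|x\|)$, by Lemma 2.1(i) and the minimal norm property of $DG(x)^\dagger$. Consider the iteration
$$x_0^\theta=0,\qquad x_{n+1}^\theta=x_n^\theta-M_\theta(x_n^\theta)G(x_n^\theta).$$

We use the usual Kantorovich majorization. Let $\omega(t)=h-t+t^2/2$, $t_0=0$ and $t_{n+1}=t_n+\omega(t_n)/(1-t_n)$. Then $t_n$ increases to $t^*$, and $\omega(t_{n+1})=\frac12(t_{n+1}-t_n)^2$. If $\|x_n^\theta\|\le t_n$ and $\|G(x_n^\theta)\|\le\omega(t_n)$, then
$$\|x_{n+1}^\theta-x_n^\theta\|\le t_{n+1}-t_n,\qquad\|G(x_{n+1}^\theta)\|\le\tfrac12(t_{n+1}-t_n)^2=\omega(t_{n+1}).$$
By induction, these estimates hold for all $n$ and $\theta$.

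Each $x_n^\theta$ is continuous in $\theta$, and the convergence is uniform in $\theta$. So the limits form a path $\theta\mapsto x_\infty^\theta$ in $Z_0\cap\overline B(0,t^*)$. For $\theta=0$ the iteration is (1.1), by Lemma 2.1(iv). For $\theta=1$ it stays in $N$, so $x_\infty^1=\bar x(0)$. Hence $x_\infty^0\in C$. $\square$

The radius in Theorem 3.1 is optimal whenever $m>k$. This remains true if connecting paths are allowed anywhere in $\mathbb R^m$.

**Theorem 3.2.** *Let $m>k\ge1$, $l\ge k$ and $0\le h<1/2$. Consider quadratic polynomial maps $F:\mathbb R^m\to\mathbb R^l$ satisfying (A1)–(A3) with rank $k$, $L=1$, $\kappa=0$ and $\beta=h$.*

(i) *For each $r>\rho(h)$, there is such a map for which $B(x_0,r)$ meets two different components of $F^{-1}(0)$.*

(ii) *If $h>0$, there is such a map for which $\overline B(x_0,\rho(h))$ meets two different components of $\mathcal S\cap B(x_0,1)$.*

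*Proof.* Choose $\psi_0\in[0,\pi/4)$ with $\sin\psi_0\cos\psi_0=h$. Then $\rho(h)=\cos\psi_0$. For $\psi$ near $\psi_0$, put $\varepsilon=h-\sin\psi\cos\psi$ and
$$F(x)=(\xi_1\xi_2-\varepsilon,\ \xi_3,\dots,\xi_{k+1},\ 0,\dots,0),\qquad x_0=(\cos\psi,-\sin\psi,0,\dots,0). \tag{3.4}$$
The nonzero rows of $A$ are orthonormal, so $A^\dagger=A^{T}$. Thus $\beta=h$, and (A2) holds with $L=1$. On $B(x_0,1)$ we have $(\xi_1,\xi_2)\ne0$, so $\operatorname{im}DF(x)=\mathbb R^k\times\{0\}$. This subspace contains $F(x)$. Hence (A1) and (A3) hold with $\kappa=0$. Below we omit the coordinates $\xi_3,\dots,\xi_m$, which are set equal to zero.

(i) Let $\psi\uparrow\psi_0$, so that $\varepsilon\downarrow0$. The set $F^{-1}(0)$ has two components, distinguished by the sign of $\xi_1$. With $\tau=\sin\psi_0+\sqrt\varepsilon$, they contain the points
$$(\cos\psi,\ \varepsilon/\cos\psi)\qquad\text{and}\qquad(-\varepsilon/\tau,\ -\tau),$$
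respectively. The distances of these points from $x_0$ tend to $\sin\psi_0$ and $\cos\psi_0$, both of which are less than $r$.

(ii) Take $\psi=\psi_0$, so that $\varepsilon=0$. The zeros $(\cos\psi_0,0)$ and $(0,-\sin\psi_0)$ lie at distances $\sin\psi_0$ and $\cos\psi_0<1$ from $x_0$. Any connected set of zeros containing both must meet $\{\xi_1=\xi_2=0\}$, which is disjoint from $B(x_0,1)$. $\square$

**Remark 3.1.** Take $x_0=0$, $L=1$ and $\kappa=0$. Applying only (2.1) and (2.3) on spheres of radius close to $1$ shows that $U_0$ contains the open ball in $T$ of radius
$$\sqrt{1-(\tfrac12+h)^2}=\tfrac12\sqrt{(1-2h)(3+2h)} .$$
For $F(x)=-h+\xi_1-\frac12\|x\|^2$, the set $U_0$ is exactly this ball. So no larger ball of parameters can be guaranteed. Proposition 3.1 goes further because it uses the known solution $z$ to continue the implicit function in the direction of $\Pi_Tz$.

## 4 A uniqueness ball for $\kappa>0$

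When $\kappa>0$, the set $\mathcal S$ is no longer a prescribed level set of $G$, and different solutions could have different images under $F$. We exclude this by a degree argument, based on the following lemma.

**Lemma 4.1.** *Let $z\in\mathcal S\cap B$ and $y^*=G(z)$. Write $\Gamma=\widetilde\Gamma\circ G$ near $z$, as in Lemma 2.1(iii). Then $y^*$ is an isolated zero of $\widetilde\Gamma$, of index $1$.*

*Proof.* Let $E=(\ker DF(z))^\perp$. The map $J=DG(z)|_E:E\to N$ is invertible. By the inverse function theorem, each $y$ near $y^*$ equals $G(x)$ for some $x=z+v$ with $v\in E$ and
$$v=J^{-1}(y-y^*)+o(\|y-y^*\|).$$
Since $P(z)F(z)=0$, inequality (1.2) shows that $w:=DF(x)^\dagger F(z)$ satisfies $\|w\|\le\kappa\|v\|$. By the continuity of $DF(\cdot)^\dagger$,
$$DF(x)^\dagger F(x)=DF(x)^\dagger(F(x)-F(z))+w=v+w+o(\|v\|).$$
Applying $DG(x)$ gives $\widetilde\Gamma(y)=J(v+\Pi_Ew)+o(\|v\|)$. Therefore
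$$\big\|J^{-1}\big(\widetilde\Gamma(y)-(y-y^*)\big)\big\|\le(\kappa+o(1))\,\|J^{-1}(y-y^*)\|.$$
As $\kappa<1$, the linear homotopy from $\widetilde\Gamma$ to $y\mapsto y-y^*$ has no zero in a punctured neighborhood of $y^*$. $\square$

For $h<(1-\kappa)^2/2$, let
$$t_\kappa^*=1-\kappa-\sqrt{(1-\kappa)^2-2h},\qquad t_\kappa^{**}=1-\kappa+\sqrt{(1-\kappa)^2-2h}.$$
These are the zeros of $h-(1-\kappa)t+t^2/2$, the majorizing function of [9]. Define
$$\rho_\kappa(h)=\sup\{s\in(0,1):\ s<t_\kappa^{**},\ \ h+\kappa s<\sigma(s)\}. \tag{4.1}$$
The set in (4.1) is an interval, since $\sigma$ is nonincreasing. By (2.5), $\rho_0(h)=\rho(h)$.

**Theorem 4.1.** *Suppose that (A1)–(A3) hold with $0<\kappa<1$ and that $h=\beta L<(1-\kappa)^2/2$. Then there is a connected component $C$ of $\mathcal S\cap B(x_0,1/L)$ which meets $\overline B(x_0,t_\kappa^*/L)$ and satisfies*
$$\mathcal S\cap B(x_0,\rho_\kappa(h)/L)\subseteq C .$$
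*It is a $C^1$ manifold of dimension $m-k$, and $F$ is constant on it.*

*Proof.* Let $t_\kappa^*<\tau<\min\{t_\kappa^{**},1\}$. For $x\in N$ with $\|x\|=\tau$, inequalities (2.1) and (2.2) give
$$\|\Gamma(x)-x\|\le h+\kappa\tau+\tau^2/2<\tau .$$
So $\Gamma|_N$ has degree $1$ on $N\cap B(0,\tau)$. By (2.1), $G|_N$ is a local diffeomorphism with positive Jacobian determinant. Lemma 4.1 therefore shows that every zero of $\Gamma|_N$ is isolated and has index $1$. Hence there is exactly one zero in $N\cap B(0,\tau)$. Letting $\tau$ vary, we see that $\mathcal S\cap N$ has exactly one point $\bar z$ of norm less than $\min\{t_\kappa^{**},1\}$, and that $\|\bar z\|\le t_\kappa^*$.

Let $C$ be the component of $Z_{G(\bar z)}$ containing $\bar z$. By Lemma 2.1, $C$ is a $C^1$ manifold of dimension $m-k$ contained in $\mathcal S$, and $F$ is constant on it. It is closed in $B$, and by Lemma 4.1 it is open in $\mathcal S\cap B$. So it is a component of $\mathcal S\cap B$.

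Now let $z\in\mathcal S$ with $s=\|z\|<\rho_\kappa(h)$, and put $y=G(z)$. By (2.2), $\|y\|\le\kappa s$. Hence
$$h_y\le h+\kappa s<\sigma(s).$$
By (2.5) and Proposition 3.1, $z$ is joined in $Z_y$ to $\bar x(y)\in N$. Lemma 2.1(iii) gives $\bar x(y)\in\mathcal S$, and Lemma 2.2 gives
$$\|\bar x(y)\|\le t':=1-\sqrt{1-2h_y}<1 .$$
If $t_\kappa^{**}<1$, then
$$t'-\tfrac12t'^2=h_y<h+\kappa t_\kappa^{**}=t_\kappa^{**}-\tfrac12(t_\kappa^{**})^2,$$
so $t'<t_\kappa^{**}$. Thus in every case $t'<\min\{t_\kappa^{**},1\}$. It follows that $\bar x(y)=\bar z$, and hence $z\in C$. $\square$

**Corollary 4.1.** *In addition to the hypotheses of Theorem 4.1, suppose that $\|A^\dagger\|DF$ is Lipschitz on $B(x_0,1/L)$ with modulus $L$. Suppose also that $t_\kappa^*<4/5$, which is automatic when $\kappa\ge1/5$. Then the sequence (1.1) converges to a point of $C$.*

*Proof.* Under these hypotheses, [9, Corollary 3.1] states that (1.1) converges to a point of $\mathcal S\cap\overline B(x_0,t_\kappa^*/L)$. We have $t-t^2/2<\sigma(t)$ for $0\le t<4/5$, and $h+\kappa t_\kappa^*=t_\kappa^*-\frac12(t_\kappa^*)^2$. Hence $t_\kappa^*<\rho_\kappa(h)$, and Theorem 4.1 applies. $\square$

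## 5 Applications

### 5.1 The Kantorovich existence ball

For a nonsingular system with $h<1/2$, the existence ball always lies inside the uniqueness ball. For singular systems this fails close to the endpoint $h=1/2$.

**Corollary 5.1.** *Let $m>k$ and $h<1/2$. Consider the systems satisfying (A1)–(A3) with $\kappa=0$ and $\beta L=h$. The ball $\overline B(x_0,t^*/L)$ meets only one component of $\mathcal S\cap B(x_0,1/L)$ for every such system if and only if $h<12/25$.*

*Proof.* Put $a=\sqrt{1-2h}\in(0,1]$. The inequality $t^*<\rho(h)$ reads $2-3a<\sqrt{2-a^2}$. It is equivalent to $a>1/5$, that is, to $h<12/25$. Now apply Theorem 3.1 and Theorem 3.2(ii). $\square$

### 5.2 Balls centered at a zero

**Corollary 5.2.** *Suppose that $F(x^*)=0$ and that (A1)–(A3) hold with $x_0=x^*$. Put*
$$r=\frac{\min\{2(1-\kappa),\ \sqrt{1-\kappa^2}\}}{L}.$$
*Then every point of $\mathcal S\cap B(x^*,r)$ is a zero of $F$, and it is joined to $x^*$ by a path of zeros in $B(x^*,1/L)$. For $\kappa=0$ and $m>k$, the radius $r=1/L$ is optimal, even if paths in all of $\Omega$ are allowed.*

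*Proof.* Here $h=0$ and $t_\kappa^{**}=2(1-\kappa)$. Let $0<s<Lr$. Then $\kappa s<1/2$, because $s<2(1-\kappa)$ and $2\kappa(1-\kappa)\le1/2$. Also $\kappa s<s\sqrt{1-s^2}$, because $s<\sqrt{1-\kappa^2}$. Thus $\rho_\kappa(0)\ge Lr$. The assertions follow from Theorems 3.1, 4.1 and 3.2(i). $\square$

### 5.3 The $\gamma$-condition

Let $u_0=0.2290\cdots$ be the real root of $(1-u)^3=2u$. Suppose that $B(x_0,u_0/\gamma)\subseteq\Omega$, and that $F$ is of class $C^2$ and satisfies on this ball the $\gamma$-condition
$$\|A^\dagger D^2F(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}. \tag{5.1}$$
For analytic $F$, this holds with Smale's invariant $\gamma=\gamma(F,x_0)$; see [9, Proposition 5.2].

**Corollary 5.3.** *Suppose that $A$ is surjective, that (5.1) holds, and that*
$$\alpha:=\beta\gamma<u_0/2=0.1145\cdots .$$
*Then (1.1) converges to a zero $x^*$ of $F$. Every zero at distance less than $u_0\,\rho(\alpha/u_0)/\gamma$ from $x_0$ is joined to $x^*$ by a path of zeros. This radius exceeds $0.161/\gamma$.*

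*Proof.* On $B(x_0,u_0/\gamma)$, the right side of (5.1) is at most $L:=\gamma/u_0$. Hence (A2) holds and $h=\alpha/u_0<1/2$. Apply Theorem 3.1, and note that $\rho(h)>1/\sqrt2$. $\square$

### 5.4 Concluding remark

For $\kappa=0$ and Lipschitz derivatives, Theorems 3.1 and 3.2 determine the uniqueness ball exactly on the whole range $h<1/2$. We do not claim that the radii in Theorem 4.1 and Corollary 5.3 are optimal. The exact radius for $\kappa>0$, and for a general Lipschitz condition with $L$ average, is left open.

We close with the example announced in the introduction. It shows that the connecting paths in Theorem 3.1 cannot be confined to a ball smaller than $B(x_0,1/L)$.

**Example 5.1.** Fix $0<h<1/2$, and consider (3.4) with $m=2$, $k=l=1$ and $\psi\downarrow\psi_0$. Then $\varepsilon\uparrow0$. The branch $\xi_1>0$ of the hyperbola $\xi_1\xi_2=\varepsilon$ contains the points
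$$z=(|\varepsilon|/\sin\psi,\ -\sin\psi),\qquad z'=(\cos\psi,\ -|\varepsilon|/\cos\psi).$$
For $\psi$ close to $\psi_0$, both are at distance less than $\cos\psi<\rho(h)$ from $x_0$. The arc between them passes through the vertex $(\sqrt{|\varepsilon|},-\sqrt{|\varepsilon|})$, whose distance from $x_0$ tends to $1$. Thus $z$ and $z'$ lie on one component of $\mathcal S\cap B(x_0,1)$, as Theorem 3.1 asserts. However, for any fixed $r$ with $\rho(h)\le r<1$, they lie on different components of $\mathcal S\cap B(x_0,r)$ once $\psi$ is close enough to $\psi_0$.

## References

[1] I. K. Argyros, S. Hilout, Extending the applicability of the Gauss–Newton method under average Lipschitz-type conditions, Numer. Algorithms 58 (2011) 23–52.

[2] P. Bürgisser, F. Cucker, P. Lairez, Computing the homology of basic semialgebraic sets in weak exponential time, J. ACM 66 (2018), Article 5.

[3] K. Deimling, Nonlinear Functional Analysis, Springer, Berlin, 1985.

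[4] M. L. N. Gonçalves, P. R. Oliveira, Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition, Optimization 64 (2015) 577–594.

[5] W. M. Häußler, A Kantorovich-type convergence analysis for the Gauss–Newton-method, Numer. Math. 48 (1986) 119–125.

[6] J. M. Holtzman, Explicit $\varepsilon$ and $\delta$ for the implicit function theorem, SIAM Rev. 12 (1970) 284–286.

[7] L. V. Kantorovich, G. P. Akilov, Functional Analysis, 2nd ed., Pergamon, Oxford, 1982.

[8] E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, Geom. Funct. Anal. 19 (2009) 1101–1118.

[9] C. Li, N. Hu, J.-H. Wang, Convergence behavior of Gauss–Newton's method and extensions of the Smale point estimate theory, J. Complexity 26 (2010) 268–295.

[10] M. Z. Nashed, X. Chen, Convergence of Newton-like methods for singular operator equations using outer inverses, Numer. Math. 66 (1993) 235–257.

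[11] B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, Set-Valued Anal. 9 (2001) 159–168.

[12] M. Shub, S. Smale, Complexity of Bezout's theorem IV: probability of success; extensions, SIAM J. Numer. Anal. 33 (1996) 128–148.

[13] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, Math. Comp. 68 (1999) 169–186.

[14] X. Wang, Convergence of Newton's method and uniqueness of the solution of equations in Banach space, IMA J. Numer. Anal. 20 (2000) 123–134.

[15] J. C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, J. Differential Geom. 8 (1973) 135–152.

[16] Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, arXiv:2101.09180.
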